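# The exact price of anarchy for monotone cost functions of bounded degree and asymmetry

Claude

*Autonomous unpublished manuscript*

### Abstract

We study nonatomic congestion games with nonnegative, monotone, possibly nonseparable cost functions. Correa, Schulz, and Stier-Moses bounded the price of anarchy of such games by $1/(1-\beta)$, where $\beta$ is the value of a maximization problem over the class of cost functions. We solve this problem for the class of cost functions that grow with degree at most $d$ along rays and whose Jacobians have asymmetry at most $\gamma$ in the sense of Perakis. If $m$ and $M$ are the roots of $z^2-(d+1)z+d(1-1/\gamma)$, then $\beta=d\,(m^mM^M)^{-1/d}$. The price of anarchy of this class is $1/(1-\beta)$ when $\beta\le d/(d+1)$. Otherwise it has the strictly smaller value $(d+1)^{d+1}/(m^mM^M)$. We also determine the exact pseudo-approximation guarantee of the class for every scaling of the demand. For polynomials with nonnegative coefficients, our bounds are exact when $\gamma=1$ or $\gamma=\infty$. For fixed finite $\gamma$ they are asymptotically exact, and the price of anarchy is $(1+o(1))\,\gamma d/\ln d$ as $d\to\infty$.

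*JEL classification:* C61; C72; R41

*Keywords:* Nonatomic games; Congestion games; Wardrop equilibrium; Price of anarchy; Asymmetric costs

## 1. Introduction

In a nonatomic congestion game, a continuum of players compete for finitely many resources, and the cost of each resource depends on how heavily the resources are used. The standard example is the traffic model of Wardrop (1952), in which drivers choose routes through a network. Costs in this model are often nonseparable, because the delay on one road depends on the traffic on others. They are also often asymmetric: a main road delays a side street more than the side street delays the main road.

The price of anarchy (Koutsoupias and Papadimitriou, 1999) is the worst ratio between the social cost of an equilibrium and the minimum social cost. For separable costs it is well understood. It equals $4/3$ for affine functions and grows like $d/\ln d$ for polynomials of degree $d$ with nonnegative coefficients (Roughgarden and Tardos, 2002, 2004; Roughgarden, 2003; Correa et al., 2004). Nonseparable costs were studied by Chau and Sim (2003) in the symmetric case, and by Perakis (2007) and Han et al. (2014) in the asymmetric case. Correa et al. (2008, Theorem 4.2) gave a bound for every class $\mathcal C$ of monotone cost functions. They showed that the price of anarchy is at most $(1-\beta(\mathcal C))^{-1}$ for a certain parameter $\beta(\mathcal C)\le1$, and that an equilibrium costs no more than a social optimum with $1+\beta(\mathcal C)$ times as many players. They proved tightness for separable costs. Among nonseparable classes, they evaluated $\beta$ for symmetric affine functions.

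This article determines both $\beta$ and the price of anarchy for nonlinear, asymmetric costs. We describe a monotone cost function by two numbers. The degree $d$ bounds its growth along rays, and $\gamma\in[1,\infty]$ bounds the asymmetry of its Jacobian. The value $\gamma=1$ means that the Jacobian is symmetric, and $\gamma=\infty$ imposes nothing beyond monotonicity. For every pair $(d,\gamma)$ we obtain closed formulas, attained on three parallel arcs. They show that $(1-\beta)^{-1}$ is the correct value for this class precisely when $\beta\le d/(d+1)$. Above that threshold we replace it by a smaller bound, which remains finite at $\beta=1$. To our knowledge, no exact price of anarchy in terms of degree and asymmetry alone was previously known for nonlinear asymmetric costs.

Section 2 defines the games and the two parameters. Section 3 treats affine costs, where the main ideas are easy to see. Section 4 contains the main results. We then specialize them to polynomials (Section 4.1) and refine them for situations in which congestion is limited (Section 4.2). Section 5 concludes.

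## 2. Nonatomic congestion games

We use the model of Correa et al. (2008). There is a finite set $A$ of resources and a finite number of player types. Type $i$ has mass $n_i>0$ and a finite set of strategies. A strategy $S$ is a set of resources, and it consumes $a\in S$ at rate $r_{a,S}\ge0$. A strategy distribution divides the mass of each type among its strategies. If $x_S$ is the mass on $S$, the utilization rate of $a$ is $x_a=\sum_{S\ni a}r_{a,S}x_S$. We identify a distribution with its vector of utilization rates and write $X$ for the set of feasible vectors. Multiplying all masses by $\tau>0$ replaces $X$ by $\tau X$.

A *cost function* is a continuous map $c:\mathbb R^A_{\ge0}\to\mathbb R^A_{\ge0}$. We assume throughout that it is *monotone*, meaning that $\langle c(x)-c(y),x-y\rangle\ge0$ for all $x,y\ge0$. A player who chooses $S$ pays $\sum_{a\in S}r_{a,S}c_a(x)$, and the social cost is $C(x)=\langle c(x),x\rangle$. A social optimum $x^{\rm OPT}$ minimizes $C$ over $X$. In an equilibrium $x^{\rm EQ}$, every type uses only its cheapest strategies. Hence (Smith, 1979)

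$$C(x^{\rm EQ})\le\langle c(x^{\rm EQ}),x\rangle\qquad\text{for all }x\in X.\tag{1}$$

The price of anarchy of a class of cost functions is the supremum of $C(x^{\rm EQ})/C(x^{\rm OPT})$ over all games with costs in the class and all their equilibria.

For a class $\mathcal C$, let $\beta(\mathcal C)$ be the least $\beta\ge0$ such that

$$\langle c(v),x\rangle\le C(x)+\beta\,C(v)\qquad\text{for all }c\in\mathcal C\text{ and }v,x\ge0.\tag{2}$$

This is the parameter of Correa et al. (2004, 2008). They restrict $v$ to feasible vectors, which makes no difference below, since our bounds on equilibria use (2) only at $v=x^{\rm EQ}$.

Let $d>0$ be real. A cost function has *degree at most $d$* if, componentwise,

$$c(tx)\le t^d c(x)\qquad\text{for all }x\ge0\text{ and }t\ge1.$$

Correa et al. (2004) used this condition for separable costs. It holds if every $c_a$ is a polynomial of total degree at most $d$ with nonnegative coefficients.

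Let $1\le\gamma<\infty$. A square matrix $J$ has *asymmetry at most $\gamma$* if

$$\langle Ju,u\rangle\ge0\quad\text{and}\quad\langle Ju,w\rangle^2\le\gamma\,\langle Ju,u\rangle\langle Jw,w\rangle\qquad\text{for all }u,w.\tag{3}$$

For $\gamma=\infty$ we require only the first inequality. Condition (3) is a form of the sector condition of operator theory (Kato, 1966). If the symmetric part $\Sigma=(J+J^\top)/2$ is positive definite, the least such $\gamma$ is $\|\Sigma^{-1/2}J\Sigma^{-1/2}\|^2$. This is the degree of asymmetry of Perakis (2007), denoted $c^2$ there. If $J$ has asymmetry at most $\gamma$, then so does $T^\top JT$ for every matrix $T$ of suitable size.

For finite $\gamma$, let $\mathcal M(d,\gamma)$ be the class of cost functions of degree at most $d$ that are continuously differentiable on the open orthant, with Jacobian of asymmetry at most $\gamma$ at every point there. Let $\mathcal M(d,\infty)$ consist of all monotone cost functions of degree at most $d$, differentiable or not. The number of resources is arbitrary.

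We will use the following elementary test.

**Lemma 2.1.** *Let $1\le\gamma<\infty$, and let $J$ be a $2\times2$ matrix whose symmetric part $\Sigma$ is positive semidefinite. Then $J$ has asymmetry at most $\gamma$ if and only if $(J_{12}-J_{21})^2\le4(\gamma-1)\det\Sigma$.*

**Proof.** Both conditions are invariant under $J\mapsto T^\top JT$ with $T$ invertible. We may therefore assume that $\Sigma$ is the identity, or that it is diagonal with $\Sigma_{22}=0$. Put $K=(J_{12}-J_{21})/2$. In the first case, $J$ is $\sqrt{1+K^2}$ times a rotation, and both conditions say $1+K^2\le\gamma$. In the second case, (3) applied to the two unit vectors forces $K=0$. Conversely, $K=0$ implies (3) by the Cauchy–Schwarz inequality. So both conditions say $K=0$. $\square$

Now let $J$ be a matrix of any size with asymmetry at most $\gamma<\infty$, and write $B(P,Q)=\langle JP,Q\rangle$. Apply the lemma to $T^\top JT$, where $T$ has columns $P$ and $Q$. For all vectors $P,Q$, this gives

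$$\bigl(B(P,Q)-B(Q,P)\bigr)^2\le(\gamma-1)\Bigl(4B(P,P)B(Q,Q)-\bigl(B(P,Q)+B(Q,P)\bigr)^2\Bigr).\tag{4}$$

In particular, asymmetry $1$ means symmetric and positive semidefinite.

## 3. A planar proof for affine cost functions

We begin with $c(x)=Jx+b$. Since costs are nonnegative on the whole orthant, $J$ and $b$ have nonnegative entries. Three features of the general argument already appear here. Only the plane spanned by the equilibrium and the optimum matters. The nonnegativity of the costs is used in an essential way. Finally, the proof allows a coefficient larger than one in front of $C(x)$ in (2).

Perakis (2007) proved for positive definite $J$ that the price of anarchy is at most $4/(4-\gamma)$ if $\gamma\le2$, and at most $\gamma$ otherwise. The case $\gamma=1$ is due to Chau and Sim (2003). Her model allows $J$ to have negative entries. In the present model, her bound can be lowered for every $\gamma>2$.

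**Theorem 3.1.** *The price of anarchy of affine cost functions with asymmetry at most $\gamma$ equals $4/(4-\gamma)$ if $1\le\gamma\le2$, and $4(1-1/\gamma)$ if $2\le\gamma\le\infty$.*

**Proof.** Put $\kappa=\gamma$ for $\gamma\le2$ and $\kappa=4(1-1/\gamma)$ for $\gamma\ge2$. We claim that

$$B(v,x)^2\le\kappa\,B(v,v)B(x,x)\qquad\text{for all }v,x\ge0.\tag{5}$$

For $\gamma\le2$, this is (3). For $2<\gamma<\infty$, inequality (4) can be rearranged as

$$\gamma\bigl(B(v,x)^2+B(x,v)^2\bigr)+2(\gamma-2)B(v,x)B(x,v)\le4(\gamma-1)B(v,v)B(x,x).$$

Since $B(v,x)$ and $B(x,v)$ are nonnegative, (5) follows. For $\gamma=\infty$, use $(B(v,x)+B(x,v))^2\le4B(v,v)B(x,x)$ in the same way.

Let $v=x^{\rm EQ}$, $x=x^{\rm OPT}$, and $\lambda=\max\{1,\kappa/2\}$. By (1), (5), and the arithmetic–geometric mean inequality,

$$C(v)\le\langle b,x\rangle+B(v,x)\le\langle b,x\rangle+\lambda B(x,x)+\frac{\kappa}{4\lambda}B(v,v)\le\lambda C(x)+\frac{\kappa}{4\lambda}C(v).$$

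This gives the upper bound.

For the lower bound, route one unit of flow over three parallel arcs with costs

$$c_1(y)=y_1+jy_2,\qquad c_2(y)=y_1+y_2/\kappa,\qquad c_3(y)=1,$$

where $j=\max\{0,2/\gamma-1\}$. The symmetric part of the Jacobian is positive semidefinite. For finite $\gamma$, its upper-left $2\times2$ block satisfies the condition of Lemma 2.1 with equality. The flow $(1,0,0)$ is an equilibrium of cost $1$. The flow $(0,z,1-z)$ costs $z^2/\kappa+1-z$. For $z=\min\{1,\kappa/2\}$, this equals $1-\kappa/4$ if $\kappa\le2$ and $1/\kappa$ otherwise. $\square$

## 4. Nonlinear and asymmetric cost functions

For nonlinear costs, the Jacobian changes from point to point. Perakis (2007) controls this with a second parameter, which bounds the ratio between the quadratic forms of the Jacobians at different flows. Han et al. (2014) refine her bounds using an additional quantity, the intrinsic cost of the system. The second parameter is well suited to nearly affine functions. It is infinite, however, for an arc with cost $1+x_a^4$ whose flow can be either zero or positive, and such functions are standard in traffic assignment (Bureau of Public Roads, 1964). We avoid comparing Jacobians at different points. Instead, we apply (4) separately at each point of a curve that joins the two vectors in (2).

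For $d>0$ and $\gamma\in[1,\infty]$, let $m\le M$ be the roots of $z^2-(d+1)z+d(1-1/\gamma)$, and define

$$\beta(d,\gamma):=d\,\bigl(m^mM^M\bigr)^{-1/d},\tag{6}$$

with $0^0=1$. As $\gamma$ goes from $1$ to $\infty$, the pair $(m,M)$ moves from $(0,d+1)$ to $(\min\{1,d\},\max\{1,d\})$. Accordingly, $\beta(d,\gamma)$ increases continuously from the separable value $d(d+1)^{-1-1/d}$ to $1$.

Put $p=1-m$ and $q=M-1$. These numbers are nonnegative. For finite $\gamma$ they are positive, and

$$d-m=q,\qquad M-d=p,\qquad pq=d/\gamma,\qquad mM=d-pq=(\gamma-1)pq.\tag{7}$$

The next lemma is the core of the paper.

**Lemma 4.1.** *If $c\in\mathcal M(d,\gamma)$ and $v,x\ge0$, then $\langle c(v),x\rangle\le C(x)+\beta(d,\gamma)\,C(v)$.*

**Proof.** For $\gamma=\infty$, we have $\beta(d,\gamma)=1$. As observed by Correa et al. (2008), the claim then follows from monotonicity and $\langle c(x),v\rangle\ge0$.

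Let $\gamma<\infty$, and write $\beta=\beta(d,\gamma)$. By continuity, we may assume that all entries of $v$ and $x$ are positive. Set $u=(d/\beta)x=(m^mM^M)^{1/d}x$. For $t\in[0,1]$, define

$$\varphi=1-pt,\qquad\chi=1+qt,\qquad\rho=\bigl(\varphi^m\chi^M\bigr)^{-1/d},$$

where $\varphi^m\equiv1$ if $m=0$. Let

$$y(t)=\rho\,\bigl((1-t)v+tu\bigr),\qquad z(t)=u-(d-pqt)v,\qquad\Psi(t)=\langle c(y(t)),z(t)\rangle.$$

The curve $y$ lies in the open orthant. It starts at $v$, and it ends at $x$ because $\varphi(1)=m$ and $\chi(1)=M$. By (7) and the nonnegativity of $c$,

$$\Psi(0)=\frac d\beta\langle c(v),x\rangle-d\,C(v),\qquad\Psi(1)=\frac d\beta\,C(x)-mM\langle c(x),v\rangle\le\frac d\beta\,C(x).$$

It therefore suffices to show that $\Psi'(t)\ge0$ for $0<t<1$.

Fix such a $t$. Let $J$ be the Jacobian of $c$ at $y=y(t)$, and let $B$ be the associated bilinear form. Differentiating $c(sy)\le s^dc(y)$ at $s=1$ from the right gives $Jy\le d\,c(y)$. Since $v\ge0$,

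$$\Psi'=B(y',z)+pq\,\langle c(y),v\rangle\ \ge\ B(y',z)+\frac{pq}{d}B(y,v).\tag{8}$$

As $m<M$, there are vectors $P,Q$ with $v=P+Q$ and $u=mP+MQ$. Put $w=\chi/\varphi>0$. Then $(1-t)v+tu=\varphi P+\chi Q$, and (7) gives

$$y=\rho\varphi\,(P+wQ),\qquad z=\varphi\,(-qP+pwQ).$$

Moreover, $\rho'/\rho=(mp/\varphi-Mq/\chi)/d$. Using (7) once more,

$$y'=\rho\Bigl[\Bigl(-p+\varphi\frac{\rho'}{\rho}\Bigr)P+\Bigl(q+\chi\frac{\rho'}{\rho}\Bigr)Q\Bigr]=\frac\rho d\Bigl[-q\Bigl(p+\frac Mw\Bigr)P+p\,(mw-q)\,Q\Bigr].$$

Substitute these expressions into the right-hand side of (8), and divide by $\rho\varphi/d>0$. The resulting coefficients are

$$\begin{aligned}
B(P,P):&\quad q^2(p+M/w)+pq&&=(pw+q)\,qM/w,\\
B(Q,Q):&\quad p^2w(mw-q)+pqw&&=(pw+q)\,pmw,\\
B(P,Q):&\quad -pq(pw+M)+pq&&=-(pw+q)\,pq,\\
B(Q,P):&\quad -pq(mw-q)+pqw&&=(pw+q)\,pq.
\end{aligned}$$

It remains to check that

$$\frac{qM}{w}B(P,P)+pmw\,B(Q,Q)\ \ge\ pq\,\bigl(B(P,Q)-B(Q,P)\bigr).$$

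By the arithmetic–geometric mean inequality and (7), the left-hand side is at least

$$2\sqrt{pq\,mM\,B(P,P)B(Q,Q)}=2pq\sqrt{(\gamma-1)B(P,P)B(Q,Q)}.$$

By (4), this is at least the right-hand side. $\square$

Inserting this lemma into Theorem 4.2 of Correa et al. (2008) already gives explicit bounds. When $\beta$ is large, one gains more by applying (2) to an enlarged copy of the optimum. This step amounts to a smoothness inequality with two parameters, as in Harks (2011) and Roughgarden (2015). The same two regimes occur in the analysis of approximate equilibria with separable polynomial costs by Christodoulou et al. (2011).

Given $d,\beta>0$, put $\tau_0=(d+1)\beta/d$ and

$$\psi(\tau):=\begin{cases}\dfrac\beta d\left(\dfrac\tau{\tau_0}\right)^{d+1}&\text{if }0<\tau\le\tau_0,\\[2mm] \tau-\beta&\text{if }\tau\ge\tau_0.\end{cases}$$

The first branch is strictly convex and tangent to the line $\tau-\beta$ at $\tau_0$. Hence $\psi(\tau)>\tau-\beta$ for $\tau<\tau_0$.

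**Theorem 4.2.** *Let $\mathcal C$ be a class of cost functions of degree at most $d$, and let $\beta>0$ satisfy $\beta\ge\beta(\mathcal C)$. If $\mathcal C\subseteq\mathcal M(d,\gamma)$, one may take $\beta=\beta(d,\gamma)$. Let $x^{\rm EQ}$ be an equilibrium of a game with cost function in $\mathcal C$.*

*(a) If $x^{\rm OPT}$ is a social optimum, then $C(x^{\rm EQ})\le C(x^{\rm OPT})/\psi(1)$, where*

$$\frac1{\psi(1)}=\begin{cases}(1-\beta)^{-1}&\text{if }\beta\le d/(d+1),\\ \beta^d\,(d+1)^{d+1}/d^d&\text{if }\beta\ge d/(d+1).\end{cases}$$

*(b) If $\tau>0$ and $y^{\rm OPT}$ is a social optimum after all masses are multiplied by $\tau$, then $C(y^{\rm OPT})\ge\psi(\tau)\,C(x^{\rm EQ})$.*

**Proof.** The assertion about $\mathcal M(d,\gamma)$ is Lemma 4.1, and (a) is the case $\tau=1$ of (b). To prove (b), write $v=x^{\rm EQ}$ and $y=y^{\rm OPT}$. Since $y/\tau\in X$, inequality (1) gives $\tau C(v)\le\langle c(v),y\rangle$. For $t\ge1$, inequality (2) and the bound on the degree give

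$$t\,\langle c(v),y\rangle\le C(ty)+\beta C(v)\le t^{d+1}C(y)+\beta C(v).\tag{9}$$

Thus $C(y)\ge(\tau t-\beta)\,t^{-(d+1)}C(v)$. For $t=\max\{1,\tau_0/\tau\}$, the coefficient of $C(v)$ is $\psi(\tau)$. $\square$

Part (a) is strictly stronger than the bound $(1-\beta)^{-1}$ whenever $\beta>d/(d+1)$. We now show that, for the classes $\mathcal M(d,\gamma)$, neither Lemma 4.1 nor Theorem 4.2 can be improved.

**Theorem 4.3.** *Let $d>0$, $\gamma\in[1,\infty]$, and $\beta=\beta(d,\gamma)$. Then $\beta(\mathcal M(d,\gamma))=\beta$, and the price of anarchy of $\mathcal M(d,\gamma)$ equals*

$$\frac1{1-\beta}\quad\text{if }\beta\le\frac d{d+1},\qquad\qquad\frac{(d+1)^{d+1}}{m^mM^M}\quad\text{otherwise.}$$

*Moreover, one game on three parallel arcs, with cost function in $\mathcal M(d,\gamma)$, has an equilibrium that attains equality in Theorem 4.2 (b) for all $\tau>0$ simultaneously.*

**Proof.** Write $D=d+1$, $\ell_1=y_1+my_2/D$, and $\ell_2=y_1+My_2/D$. Route one unit of flow over three parallel arcs with costs

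$$c_1(y)=y_1\,\ell_1^{m-1}\ell_2^{M-1},\qquad c_2(y)=\Bigl(y_1+\frac{mM}{D^2}\,y_2\Bigr)\ell_1^{m-1}\ell_2^{M-1},\qquad c_3(y)=1.\tag{10}$$

We set $c_1=c_2=0$ when $y_1=y_2=0$. For $\gamma=1$, the formulas are to be read as $c_1=c_2=(y_1+y_2)^d$. The functions $c_1,c_2$ are nonnegative, continuous, and homogeneous of degree $d$. They are smooth on the open orthant.

We first check the asymmetry. If $m=M$, then $d=1$ and $\gamma=\infty$, and (10) is the monotone instance from Theorem 3.1. Otherwise, let $T$ be the matrix of the linear map $(y_1,y_2)\mapsto(\ell_1,\ell_2)$. Then

$$\begin{pmatrix}c_1\\c_2\end{pmatrix}=\frac1{M-m}\,T^\top\begin{pmatrix}-m\,\ell_1^{m-1}\ell_2^{M}\\ M\,\ell_1^{m}\ell_2^{M-1}\end{pmatrix}.$$

The Jacobian of $(c_1,c_2)$ is therefore a positive multiple of $T^\top\hat JT$, where

$$\hat J=\begin{pmatrix}mp\,\ell_2/\ell_1&-mM\\ mM&Mq\,\ell_1/\ell_2\end{pmatrix}.$$

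The symmetric part of $\hat J$ is diagonal and nonnegative, so $c$ is monotone. Its determinant is $mMpq$. For finite $\gamma$, we have $(2mM)^2=4(\gamma-1)\,mMpq$ by (7), and Lemma 2.1 applies. Hence $c\in\mathcal M(d,\gamma)$.

At $v=(1,0,0)$ all three arcs cost $1$. So $v$ is an equilibrium, and $C(v)=1$. By (6),

$$c_2(0,z,y_3)=\frac{m^mM^M}{D^D}\,z^d=\frac1D\Bigl(\frac z{\tau_0}\Bigr)^d.$$

For $x=(0,\tau_0,0)$, it follows that $\langle c(v),x\rangle-C(x)=\tau_0-\tau_0/D=\beta$. Together with Lemma 4.1, this proves $\beta(\mathcal M(d,\gamma))=\beta$.

With demand $\tau$, the flow $(0,z,\tau-z)$ costs

$$\frac{z^{D}}{D\tau_0^d}+\tau-z,$$

which equals $\psi(\tau)$ at $z=\min\{\tau,\tau_0\}$. Thus Theorem 4.2 (b) holds with equality. Taking $\tau=1$ and using $\beta^d/d^d=1/(m^mM^M)$ gives the price of anarchy. $\square$

For $d\ge1$ we have $1+\beta\ge\tau_0$, so $\psi(1+\beta)=1$. In this case, $1+\beta(d,\gamma)$ is exactly the least factor by which the population must grow for the optimum to be guaranteed to cost as much as the original equilibrium. Table 1 lists some values of the price of anarchy.

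**Table 1.** The price of anarchy of $\mathcal M(d,\gamma)$, rounded to two decimals. The value $(1-\beta(d,\gamma))^{-1}$ is in parentheses.

| | $\gamma=1$ | $\gamma=2$ | $\gamma=4$ | $\gamma=\infty$ |
|---|---|---|---|---|
| $d=1$ | 1.33 (1.33) | 2.30 (2.35) | 3.08 (4.34) | 4.00 ($\infty$) |
| $d=2$ | 1.63 (1.63) | 3.14 (3.14) | 4.70 (6.03) | 6.75 ($\infty$) |
| $d=4$ | 2.15 (2.15) | 4.46 (4.46) | 7.54 (8.80) | 12.21 ($\infty$) |

### 4.1. Polynomial cost functions

For an integer $d\ge1$, let $\mathcal P(d,\gamma)$ be the class of functions in $\mathcal M(d,\gamma)$ whose components are polynomials with nonnegative coefficients. For $\gamma=1$ and $\gamma=\infty$, the instance (10) belongs to this class. This gives the following.

**Corollary 4.4.** *The price of anarchy of $\mathcal P(d,1)$ is $\bigl(1-d(d+1)^{-1-1/d}\bigr)^{-1}$, and that of $\mathcal P(d,\infty)$ is $(d+1)^{d+1}/d^d$.*

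The first value is the one found by Roughgarden (2003) for separable polynomials. Thus symmetric, monotone interactions cause no additional loss in the worst case. Chau and Sim (2003) bounded the price of anarchy for symmetric costs with convex social cost by an extension of Roughgarden's parameter. We need no convexity of the social cost. The second value is less than $e(d+1)$, although $\beta=1$ for this class.

For $1<\gamma<\infty$, the instance (10) is not polynomial. Nevertheless, polynomials come asymptotically as close to our bound as possible. For large degree, the asymmetry simply multiplies the separable price of anarchy.

**Theorem 4.5.** *Fix $\gamma\in[1,\infty)$. As $d\to\infty$ through the integers, the prices of anarchy of $\mathcal P(d,\gamma)$ and of $\mathcal M(d,\gamma)$ are both $(1+o(1))\,\gamma d/\ln d$.*

**Proof.** Since $d\le M\le d+1$, we have $m=1-1/\gamma+O(1/d)$ and $M=d+1/\gamma+O(1/d)$. Hence $\ln(m^mM^M)=(d+1/\gamma)\ln d+O(1)$, and

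$$1-\beta(d,\gamma)=\frac{\ln d}{\gamma d}+O(1/d).$$

This exceeds $1/(d+1)$ for large $d$, so Theorem 4.3 gives the claim for $\mathcal M(d,\gamma)$. By Corollary 4.4, it remains to prove the lower bound for $\mathcal P(d,\gamma)$ when $\gamma>1$.

Fix $0<\nu<1-1/\gamma$. For large $d$, put $\varepsilon=6(\ln d)/d$, $\theta=1-\varepsilon$, and

$$f(w)=(1-\theta w)^\nu=1-\sum_{j\ge1}f_jw^j,\qquad 0\le f_j\le\theta^j.$$

Let $F$ be the Taylor polynomial of $f$ at $0$ of degree $d$. On $[0,1]$, the functions $F,F',F''$ differ from $f,f',f''$ by at most

$$\sum_{j>d}j^2\theta^j=O(d^3\theta^d)=O(d^{-3}).$$

On the same interval, $f\ge\varepsilon^\nu\ge1/d$, while $|f'|$ and $|f''|$ are bounded below by positive constants. Therefore $F/f$, $F'/f'$, and $F''/f''$ tend to $1$ uniformly on $[0,1]$.

With $s=y_1+y_2$ and $w=y_2/s$, define costs on three parallel arcs by

$$c_1=s^d\bigl(F(w)+F'(w)/d\bigr),\qquad c_2=s^dF(w),\qquad c_3=1.$$

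Each of $c_1,c_2$ is $s^d$ minus a nonnegative combination of the polynomials $y_2^js^{d-j}$, $0\le j\le d$. The total weight of the combination is at most $1-F(1)-F'(1)/d$. This is less than $1$ for large $d$, because $|f'(1)|/f(1)\le\nu/\varepsilon=o(d)$. Since each $s^d-y_2^js^{d-j}$ has nonnegative coefficients, so do $c_1$ and $c_2$.

By homogeneity, it suffices to examine the Jacobian $J$ of $(c_1,c_2)$ at $s=1$. Writing $G=F+F'/d$,

$$J=\begin{pmatrix}dG-wG'&dG+(1-w)G'\\ dF-wF'&dF+(1-w)F'\end{pmatrix}.$$

Consequently,

$$K:=\frac{J_{12}-J_{21}}2=F'+\frac{(1-w)F''}{2d},\qquad\det J=F'^2-FF''.$$

We have $(1-w)|f''|\le|f'|$ and $-ff''=(1/\nu-1)f'^2$. Hence, uniformly in $w$,

$$K^2=(1+o(1))f'^2,\qquad\det\Sigma=\det J-K^2=(1/\nu-1+o(1))f'^2,$$

where $\Sigma$ is the symmetric part of $J$. Euler's identity gives $\langle Jy,y\rangle=d\,(c_1y_1+c_2y_2)>0$. Together with $\det\Sigma>0$, this shows that $\Sigma$ is positive definite. Our choice of $\nu$ means that $(\gamma-1)(1/\nu-1)>1$. By Lemma 2.1, $c\in\mathcal P(d,\gamma)$ for large $d$.

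With unit demand, $(1,0,0)$ is an equilibrium, because there $c_1=1-\nu\theta/d$ and $c_2=c_3=1$. Its cost is $1-o(1)$. Next, $dF(1)=d^{1-\nu+o(1)}$, so $z=(dF(1))^{-1/d}$ is less than $1$ for large $d$. The flow $(0,z,1-z)$ costs

$$1-z+\frac zd\le\frac{\ln(dF(1))+1}{d}=(1-\nu+o(1))\frac{\ln d}d.$$

The price of anarchy is therefore at least $(1-o(1))\,d/((1-\nu)\ln d)$. Letting $\nu$ tend to $1-1/\gamma$ finishes the proof. $\square$

### 4.2. Cost functions with limited congestion effects

In road networks, the travel time on an empty road is usually a substantial part of the travel time at equilibrium. Correa et al. (2008, Theorem 4.5) modeled this by the assumption $c(0)\ge\eta\,c(x^{\rm EQ})$. For classes closed under subtracting $c(0)$, they bounded the price of anarchy by $(1-(1-\eta)\beta)^{-1}$. Benita et al. (2020) obtained tight bounds for separable costs under a different assumption, which compares the free-flow costs of the available routes. We give the exact bound under the assumption of Correa et al. for our classes.

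**Theorem 4.6.** *Suppose that $c-c(0)\in\mathcal M(d,\gamma)$, and let $x^{\rm EQ}$ be an equilibrium with $c(0)\ge\eta\,c(x^{\rm EQ})$, where $0\le\eta<1$. Define $\psi$ using $\beta=\beta(d,\gamma)$.*

*(a) If $x^{\rm OPT}$ is a social optimum, then $C(x^{\rm EQ})\le\bigl(\eta+(1-\eta)\psi(1)\bigr)^{-1}C(x^{\rm OPT})$.*

*(b) If $\tau>0$ and $y^{\rm OPT}$ is a social optimum after all masses are multiplied by $\tau$, then $C(y^{\rm OPT})\ge\bigl(\eta\tau+(1-\eta)\psi(\tau)\bigr)C(x^{\rm EQ})$.*

*Both bounds are attained for all $d,\gamma,\eta$, and $\tau$.*

**Proof.** It suffices to treat (b). Write $v=x^{\rm EQ}$, $y=y^{\rm OPT}$, $b=c(0)$, and $\tilde c=c-b$. Let $t=\max\{1,\tau_0/\tau\}$. Inequality (9), applied to $\tilde c$, gives

$$\langle\tilde c(y),y\rangle\ge t^{-d}\langle\tilde c(v),y\rangle-\beta t^{-(d+1)}\langle\tilde c(v),v\rangle.$$

Adding $\langle b,y\rangle$ to both sides yields

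$$C(y)\ge(1-t^{-d})\langle b,y\rangle+t^{-d}\langle c(v),y\rangle-\beta t^{-(d+1)}\langle\tilde c(v),v\rangle.$$

By hypothesis, $\langle b,y\rangle\ge\eta\langle c(v),y\rangle$ and $\langle\tilde c(v),v\rangle\le(1-\eta)C(v)$. By (1), $\langle c(v),y\rangle\ge\tau C(v)$. Hence

$$C(y)\ge\Bigl(\eta\tau+(1-\eta)(\tau t-\beta)t^{-(d+1)}\Bigr)C(v)=\bigl(\eta\tau+(1-\eta)\psi(\tau)\bigr)C(v).$$

For tightness, replace each cost $c_a$ in (10) by $\eta+(1-\eta)c_a$. The flow $(1,0,0)$ remains an equilibrium of cost $1$, and the hypotheses hold. With demand $\tau$, the flow used in the proof of Theorem 4.3 now costs $\eta\tau+(1-\eta)\psi(\tau)$. $\square$

Part (a) agrees with the bound of Correa et al. when $\beta\le d/(d+1)$ and is strictly smaller otherwise. For example, consider monotone polynomials of degree four with nonnegative coefficients, and suppose that congestion at most doubles the cost of each resource. Their theorem gives the bound $2$. The exact value is $6250/3381\approx1.849$.

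## 5. Discussion and concluding remarks

The equilibrium condition enters our upper bounds only through (1), so they extend to other solution concepts. For instance, suppose that $v\in X$ is an approximate equilibrium, in the sense that $C(v)\le(1+\varepsilon)\langle c(v),x\rangle$ for all $x\in X$. Under the assumptions on $c$ in Theorem 4.2, inequality (9) gives

$$C(v)\le\frac{C(x^{\rm OPT})}{\psi(1/(1+\varepsilon))}.$$

Monotonicity, in contrast, cannot simply be dropped. Lazar et al. (2018) show that nonmonotone costs, which arise when autonomous and human-driven vehicles share roads, can have an unbounded price of anarchy even when they are affine.

One natural question remains open. Theorem 4.3 is exact for all of $\mathcal M(d,\gamma)$. For the polynomial subclass, we have exact values when $d=1$, $\gamma=1$, or $\gamma=\infty$, and the leading term as $d\to\infty$ for fixed $\gamma$. We have not determined the price of anarchy of $\mathcal P(d,\gamma)$ for fixed $d\ge2$ and $1<\gamma<\infty$. It may be smaller than that of $\mathcal M(d,\gamma)$, as happens for $d=1$ and $\gamma=2$, where the two values are $2$ and approximately $2.30$.
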